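\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\hI}{\hat I}
\newcommand{\hH}{\hat H}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{On the Undecidability of the GDoF Region of a Three-Receiver Gaussian X Network in the Mixed Interference Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the generalized degrees of freedom (GDoF) region of real single-antenna Gaussian X networks with constant, known gains. We construct one network, with three receivers and a large but fixed number of transmitters, whose GDoF region is not a polytope and meets a segment with rational endpoints in a subsegment of uncomputable length. Hence no algorithm decides which rational GDoF tuples this network achieves. The link exponents are integers, and the network is in the mixed interference regime: the same receiver has the strongest link from every transmitter. The result holds for every choice of nonzero gains, so it cannot be avoided by discarding an outage set. The proof determines certain affine sections of the GDoF region exactly. Its main step is a genie-aided converse that extracts a modular lattice from any sequence of codes.
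\end{abstract}

\section{Introduction and problem statement}
\label{sec:intro}
In a Gaussian X network, an independent message $W_{jm}$ travels from every transmitter $m$ to every receiver $j$. We consider $M$ transmitters and three receivers:
\begin{equation}
Y_j=\sum_{m=1}^{M}h_{jm}\,\rho^{\alpha_{jm}}X_m+Z_j,\qquad j=1,2,3.
\end{equation}
The noises are i.i.d.\ $\mathcal N(0,1)$, and each input has average power at most one. The gains $h_{jm}$ are real, nonzero, constant and known to all nodes. The exponents $\alpha_{jm}$ are nonnegative integers. The GDoF region $\cD(\alpha,h)$ is the set of tuples $d\ge0$ such that, for every $\epsilon>0$, the rates $(d_{jm}-\epsilon)^+\log\rho$ are achievable for all large $\rho$. It is the usual first-order approximation to the capacity region when links differ in strength \cite{ETW}.

The two-user X channel has mixed interference when one receiver has the stronger link from both transmitters. The corresponding regime here is
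\[
{\cal R}_1=\{\alpha:\ \alpha_{1m}\ge\max(\alpha_{2m},\alpha_{3m})\text{ for all }m\}.
\]

For two users in the mixed regime, Praneeth Kumar and Bhashyam \cite{KB} bounded the sum capacity by giving the strong receiver a noisy version of one input. They identified subregions where multiple access to that receiver is nearly optimal. The sum GDoF of the symmetric two-user channel is found in \cite{HCJ}. In \cite{NM}, the two-user sum capacity with strong direct links is found to within a constant, outside an outage set of gains. For larger networks with equal exponents, the sum degrees of freedom are known for generic gains \cite{CJ,MGMK}, and so is the whole region when there are two receivers \cite{Wang}. In all these results, the first-order answer is given by finitely many linear bounds. Special gains, such as rational ones, are known to cause arithmetic difficulties \cite{EO,WSV}, but they form a null set.

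This suggests a question. Does every X network have a finite list of bounds that is tight in GDoF, at least for almost all gains, or at least in the mixed regime? We show that the answer is no. Our results, all valid for every choice of nonzero gains, are the following.
\begin{enumerate}
\item Any finite system of inclusion and independence constraints on subspaces of prescribed dimensions is mapped to a three-receiver network in ${\cal R}_1$ and a GDoF tuple. The tuple is achievable if rational subspaces solve the system approximately (Theorem~\ref{thm:ach}).
\item If the tuple is achievable by any codes, then the system has a solution in a modular lattice with a rank function (Theorem~\ref{thm:conv}).
\item The two conditions coincide for systems that encode linear recurrences. This determines a family of affine sections of GDoF regions exactly (Theorem~\ref{thm:sec}).
\item For one fixed three-receiver network in ${\cal R}_1$, the GDoF region is not a polytope, and membership of rational tuples in it is undecidable (Theorem~\ref{thm:main}).
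\end{enumerate}

Non-polyhedral regions \cite{CG} and undecidability \cite{Li,KY} are known for wired network coding and entropy problems. The preprint \cite{Unc} obtains uncomputable exact capacities for Gaussian networks with specially chosen rational gains. In those constructions the designer chooses the wiring or the gains. Here there is a single hop and the gains are arbitrary. The only identity among the gains that we can use is that they commute, and this turns out to suffice.

Several tools are borrowed. Layered alignment follows \cite{BPT}, and the genie is of the kind used in \cite{ETW,KB}. The entropy inequalities for sums are from \cite{Mad,Tao}, and conditioning a variable on a sum is a basic step in \cite{GGMT}. Representing maps by subspaces goes back to von Staudt and von Neumann \cite{vN}, and is combined with approximate permutation models in \cite{KY}. The arithmetic encoding of machines is due to Minsky and Conway \cite{Min,Con}.

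\section{GDoF bounds for a class of networks in Region ${\cal R}_1$}
\label{sec:bounds}

\subsection{Rank systems and their networks}
A \emph{ranked lattice} is a lattice in the order-theoretic sense, with join $+$, meet $\cap$ and least element $0$, together with a strictly increasing real function $r$ such that $r(0)=0$ and
\[
r(A+B)+r(A\cap B)=r(A)+r(B).
\]
It obeys the modular law: $(A+C)\cap B=A+(C\cap B)$ whenever $A\le B$ \cite[Ch.~X]{Bir}. An example is the set of subspaces of $\mathbb Q^N$ with $r=\dim/N$.

A \emph{rank system} has finitely many variables $A_x$ and finitely many constraints. Each constraint is an \emph{inclusion} $A_x\le A_y$ with $x\ne y$, or an \emph{independence} $A_x\cap A_y=0$. Weights $\delta_x\in[0,1]$ are \emph{admissible} if $\delta_x\le\delta_y$ for each inclusion and $\delta_x+\delta_y\le1$ for each independence.

The weighted system is \emph{solvable} if elements of some ranked lattice satisfy the constraints with $r(A_x)=\delta_x$. It is \emph{approximately linear} if, for every $\epsilon>0$, there are subspaces of some $\mathbb Q^N$ such that
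\begin{equation}
\begin{aligned}
|r(A_x)-\delta_x|&\le\epsilon&&\text{for variables},\\
r(A_x\cap A_y)&\ge\delta_x-\epsilon&&\text{for inclusions},\\
r(A_x+A_y)&\ge\delta_x+\delta_y-\epsilon&&\text{for independences}.
\end{aligned}
\label{eq:approx}
\end{equation}
Weights for which this holds are admissible.

We first add copies of variables, each with the weight of its original. Replace an inclusion by $A_x\le A_{x'}\le A_y$ with a fresh copy $x'$. Replace an independence by $A_x\le A_{x'}$, $A_y\le A_{y'}$ and $A_{x'}\cap A_{y'}=0$, and call these fresh copies \emph{test vertices}. Give each original variable one more copy, with $A_x\le A_{x''}$. This affects neither solvability nor approximate linearity.

The constraints now form a simple graph. Each vertex $x$ is joined by an inclusion edge to some $x^*$ of the same weight. Number the vertices $1,\dots,K$ with the test vertices last, and let $p(y)$ be the largest neighbor of $y$. For a test vertex, $p(y)$ is the other end of its independence edge. For an inclusion edge put $\delta_{xy}=\min(\delta_x,\delta_y)$.

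Let $\Delta=2^{K+1}$, $L=(K+2\Delta)\Delta$ and $T=L+\Delta$. Assign to vertices and edges the \emph{levels}
\[
t_x=L+2^x,\qquad t_{xy}=L+2^x+2^y.
\]
By uniqueness of binary expansions, $t_x+2^y$ can be the level of an edge only if that edge is $\{x,y\}$. Define
\begin{align*}
b_2(t_x)&=\delta_x&&\text{for vertices},\\
b_1(t_{xy})&=\delta_{xy}&&\text{for inclusion edges},\\
c_1(t_{xy})&=\delta_x+\delta_y&&\text{for independence edges}.
\end{align*}
All other values of $b_j(t)$ and $c_j(t)$, $j=1,2$, are zero. Put $\beta_j(t)=\sum_{t'\le t}b_j(t')$. The number $b_j(t)$ will be the room for interference at level $t$ of receiver $j$.

The network and the tuple $d(\delta)$ use three kinds of transmitters.
\begin{itemize}
\item \emph{Vertex transmitter} $y$ has $\alpha_{2y}=t_{p(y)}$ and $\alpha_{1y}=\alpha_{2y}+2^y$. Its demand $d_{3y}$ is the sum of $\delta_{xy}$ over the inclusion edges at $y$. If $y$ is a test vertex, then also $d_{1y}=\delta_{p(y)}$.
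\item \emph{Filler} $m=(j,t)$, for $j=1,2$ and $1\le t\le T$, has $\alpha_{jm}=t$ and $d_{jm}=1-b_j(t)-c_j(t)$.
\item \emph{Marker} $m=(j,t)$, for $j=1,2$ and $L<t\le T$, has $\alpha_{jm}=t$ and $d_{3m}=\beta_j(t)$.
\end{itemize}
The $K+2\Delta$ vertex transmitters and markers get the distinct exponents $\Delta,2\Delta,\dots,L$ at receiver 3. The fillers and markers with $j=2$ get the distinct exponents $2T,3T,\dots$ at receiver 1. All remaining exponents and demands are zero.

Then $\alpha\in{\cal R}_1$. Moreover, $\alpha$ does not depend on the weights, and $d(\delta)$ is a rational affine function of the admissible weights. For each vertex we write $\eta_x=h_{1x}/h_{2x}$.

\subsection{Layered strategy and its GDoF}
\begin{theorem}
\label{thm:ach}
If the weighted system is approximately linear, then $d(\delta)\in\cD(\alpha,h)$ for all nonzero gains $h$.
\end{theorem}
\begin{IEEEproof}
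Fix a small $\epsilon$ and subspaces as in (\ref{eq:approx}), and group $N$ channel uses together. A \emph{stream} with depth $s\ge0$, subspace $U$ and coefficient $\gamma\ne0$ is the signal $\gamma\rho^{\epsilon-1-s}u$. Here $u$ is a combination of a fixed integer basis of $U$, with independent coefficients uniform on $\{1,\dots,\lfloor\rho^{1-2\epsilon}\rfloor\}$. The stream carries $(1-2\epsilon)r(U)$ GDoF, and its power tends to zero. Sent by transmitter $m$, it reaches receiver $j$ at level $\alpha_{jm}-s$.

For $j=1,2$ and $1\le t\le T$, define the pair $(\gamma_j(t),U_j(t))$ to be
\begin{itemize}
\item $(\eta_x,A_x)$ at level $t_x$ of receiver 2;
\item $(\eta_x\eta_y,A_x\cap A_y)$ at the level of an inclusion edge at receiver 1;
\item $(\eta_x\eta_y,A_x+A_y)$ at the level of an independence edge at receiver 1;
\item $(1,0)$ elsewhere.
\end{itemize}
For an independence edge, write $A_x+A_y=A'_x\oplus A'_y$ with $A'_x\le A_x$ and $A'_y\le A_y$. By (\ref{eq:approx}), $r(A'_x)\ge\delta_x-2\epsilon$ and $r(A'_y)\ge\delta_y-2\epsilon$.

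Vertex transmitter $y$ sends one stream for each neighbor $x$, with depth $\alpha_{2y}-t_x$ and coefficient $\eta_x/h_{2y}$. On an inclusion edge, the stream uses $A_x\cap A_y$ and is meant for receiver 3. On an independence edge, it uses $A'_x$ and is meant for receiver 1. The stream reaches receiver 2 at level $t_x$ with coefficient $\eta_x$. It reaches receiver 1 at level $t_{xy}$ with coefficient $\eta_x\eta_y$.

Marker $(j,t)$ sends a stream in $U_j(t')$ to each level $t'\le t$ of receiver $j$ with $b_j(t')>0$. Filler $(j,t)$ sends a stream of depth zero in a rational complement of $U_j(t)$. Both scale their streams so that the received coefficient is the value of $\gamma_j$ at that level.

All depths are less than $\Delta$. So each level of receiver 3, and each level above $T$ of receiver 1, holds at most one stream. Every receiver therefore observes
\[
\sum_{t\ge1}\gamma_t\,\rho^{\epsilon+t-1}u_t+o(1)+Z,
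\]
with constants $\gamma_t\neq0$ and integer vectors $u_t$ of norm $O(\rho^{1-2\epsilon})$. The levels below $t$ contribute $O(\rho^{t-1-\epsilon})$. Rounding and subtracting from the top recovers all $u_t$, with error probability tending to zero as $\rho\to\infty$. At receivers 1 and 2, each desired stream is a component of some $u_t$ in a direct sum, so it is recovered too.

By Fano's inequality, outer random codes for the streams achieve GDoF at least $d_{jm}(\delta)-O(\epsilon)$ for every message. The implied constant depends only on the graph. Let $\epsilon\to0$.
\end{IEEEproof}

\subsection{A ranked lattice of random vectors}
For the converse we must find objects that behave like subspaces in codes with no algebraic structure.

Fix a sequence of pairs $(n,\rho)$ with $\rho\to\infty$, where $n$ is the block length, and fix a nonprincipal ultrafilter on its index set. We write $\hI$ and $\hH$ for the limits, along this ultrafilter, of mutual information and entropy divided by $n\log\rho$. The letter $Z$, with any decoration, denotes a standard Gaussian vector independent of all earlier variables. Two facts are used throughout.

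(F1) If $E\|X-f(Q)\|^2=O(n\rho^{2a})$ for some functions $f$ and some $a\ge0$, then $\hI(X;X+Z|Q)\le a$. This is the Gaussian maximum entropy bound.

(F2) For $c\ge1$,
\[
0\le I(X;cX+Z|Q)-I(X;X+Z|Q)\le n\log c.
\]
The lower bound is data processing. The upper bound follows from $h(X+Z/c\,|Q)\le h(X+Z|Q)$.

A \emph{signal} $A=(X,Q)$ is a sequence of random vectors $X\in\mathbb R^n$ with side information $Q$, such that $E\|X\|^2/n$ is polynomially bounded in $\rho$. Define
\[
r(A)=\hI(X;X+Z|Q),\qquad cA=(cX,Q).
\]
The sum $A+B$ is formed by taking \emph{independent} copies, adding the vectors and keeping both pieces of side information. By (F2), $r(cA)=r(A)$ for every constant $c\ne0$. Extra side information cannot increase the rank.

Write $A\le B$ if $r(A+B)=r(B)$. Call $A$ \emph{closed} if $A\le A$, and call $A$ and $B$ equivalent if $A\le B\le A$.

\begin{lemma}
\label{lem:lattice}
For all signals, $r(A)\le r(A+B)\le r(A)+r(B)$, and $\le$ is transitive. The closed signals, up to equivalence, form a ranked lattice with join $+$.
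\end{lemma}
\begin{IEEEproof}
We have
\[
r(A+B)-r(B)=\hI(X_A;X_A+X_B+Z|Q_A,Q_B).
\]
Adding an independent term to $B$ degrades this observation. Thus
\begin{equation}
0\le r(A+B+C)-r(B+C)\le r(A+B)-r(B).
\label{eq:submod}
\end{equation}
This gives the first claim. It also shows that $A\le B$ implies $r(A+B+C)=r(B+C)$ for every $C$. Consequently $\le$ is transitive, and $A,B\le C$ implies $A+B\le C$. If $A\le B$, then $r(A)\le r(B)$, and equality gives $B\le A$. Hence $+$ is the join of closed signals, and $r$ is strictly increasing on equivalence classes. It remains to construct meets.

First let $B$ be closed. Take three independent copies $X_1,X_2,X_3$, and condition on their side information. With $Y'=X_1+X_3+Z'$ and $Y''=X_2+X_3+Z''$,
\begin{align*}
2r(B)&=2r(B+B)\ge\hI(X_1,X_2,X_3;Y',Y'')\\
&\ge\hI(X_1,X_2;Y'-Y'')+\hI(X_3;Y'|X_1,X_2)\\
&=r(B+(-B))+r(B).
\end{align*}
So $-B$ is equivalent to $B$.

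Now let $A=(X,Q)$ and $B=(X',Q')$ be closed and independent. Put
\[
Q''=(Q,Q',X-X'+Z'),\qquad C=(X,Q'').
\]
By the chain rule and the preceding paragraph,
\[
\hI(X,X';X-X'+Z',X+Z|Q,Q')=r(A+B)+r(C).
\]
This observation is an invertible function of $(X+Z,X'+Z-Z')$, whose noise covariance has its eigenvalues in $[1/3,3]$. By degradation and (F2), the left side equals $r(A)+r(B)$. Therefore
\begin{equation}
r(C)=r(A)+r(B)-r(A+B).
\label{eq:meet}
\end{equation}
Dropping side information gives $r(C+A)\le r(A+A)$, so $C\le A$. Given $Q''$, the vector $X$ is a known translate of $X'-Z'$. Replacing $X$ by $X'-Z'$, dropping side information and using (F2) gives $r(C+B)\le r(B+B)$. So $C\le B$.

If $D\le A,B$, then (\ref{eq:submod}) gives
\[
r(D)\le r(A+D)+r(B+D)-r(A+B+D)=r(C).
\]
The same holds with $D+C$ in place of $D$, so $D\le C$. In particular $C$ is closed. It is the meet of $A$ and $B$, and (\ref{eq:meet}) is the required rank identity.
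\end{IEEEproof}

\subsection{Genie-aided converse}
\begin{theorem}
\label{thm:conv}
If the weights are admissible and $d(\delta)\in\cD(\alpha,h)$ for some nonzero gains $h$, then the weighted system is solvable.
\end{theorem}
\begin{IEEEproof}
The fillers and markers will leave room for at most $b_j(t)$ units of interference at level $t$. Each vertex transmitter will need all the room that is open to it. Its layers then solve the system.

Choose codes with $\rho\to\infty$, vanishing error probability and $\hH(W_{jm})=d_{jm}$. Messages with zero demand are absent. From now on $X_m$ denotes a codeword, and $\bX=(X_m)_m$. For each integer $s$, define the side information
\[
S_m^s=\rho^sX_m+Z_m^s.
\]
By (F1), $\hI(X_m;S_m^s)=0$ for $s\le0$. Giving $W_{1m}$ and all other codewords to receiver 3 shows that
\begin{equation}
\hI(X_m;S_m^{\alpha_{3m}}|W_{1m})\ge d_{3m}.
\label{eq:rx3}
\end{equation}

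\emph{Step 1: the room at each level.} Fix $j\in\{1,2\}$. Write $W=(W_{jm})_m$ and $\bS(t)=(S_m^{\alpha_{jm}-t})_m$, and let
\[
Y(t)=\sum_m h_{jm}\rho^{\alpha_{jm}-t}X_m+Z(t),\qquad Y(0)=Y_j.
\]
Define
\begin{align*}
\Phi(t)&=\hI(\bX;Y(0)|W,\bS(t)),\\
\phi(t)&=\hI(\bX;Y(t-1)|W,\bS(t)).
\end{align*}
For $1\le t\le T$,
\begin{align}
t&\stackrel{(a)}{\ge}\hI(\bX;Y(0)|\bS(t))\nonumber\\
&\stackrel{(b)}{=}\sum_m\hH(W_{jm}|S_m^{\alpha_{jm}-t})+\Phi(t)\nonumber\\
&\stackrel{(c)}{\ge}t-\beta_j(t)+\Phi(t)\stackrel{(d)}{\ge}t.
\label{eq:tight}
\end{align}
Step $(a)$ is (F1). Step $(b)$ uses Fano's inequality and the independence of the transmitters. Step $(c)$ keeps the terms with $\alpha_{jm}\le t$. Each of these equals $d_{jm}$, and by construction they sum to $t-\beta_j(t)$.

Step $(d)$ is trivial for $t\le L$, where $\beta_j(t)=0$. For $t>L$, reveal all codewords except that of marker $m=(j,t)$. Then $\Phi(t)\ge\hI(X_m;S_m^t|S_m^0)\ge\beta_j(t)$, by (\ref{eq:rx3}) and $\alpha_{3m}\le L$.

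Equality therefore holds throughout (\ref{eq:tight}), and
\begin{gather}
\Phi(t)=\beta_j(t),\qquad\hI(\bX;Y(0)|\bS(t))=t,\label{eq:full}\\
\hH(W_{jm}|S_m^{\alpha_{jm}-t})=0\quad\text{if }\alpha_{jm}>t.\label{eq:high}
\end{gather}
Next, for $2\le t\le T$,
\begin{align*}
\Phi(t)&\stackrel{(e)}{=}\hI(\bX;Y(t-1),Y(0)|W,\bS(t))\\
&\stackrel{(f)}{\ge}\phi(t)+\hI(\bX;Y(0)|W,\bS(t),Y(t-1),\bS(t-1))\\
&\stackrel{(g)}{=}\phi(t)+\Phi(t-1).
\end{align*}
In $(e)$, the second observation raises the effective gain by at most $\sqrt2$, so (F2) applies. Step $(f)$ is the chain rule with added side information. In $(g)$ we used $\hI(\bX;\bS(t),Y(t-1)|W,\bS(t-1))=0$, which follows from (F1). Since $\phi(1)=\Phi(1)$, we obtain $\phi(t)\le b_j(t)$ for $1\le t\le T$.

To restate this, define the signal
\[
\Xi_{jm}(t)=\bigl(h_{jm}\rho^{\alpha_{jm}-t+1}X_m,\ S_m^{\alpha_{jm}-t}\bigr).
\]
Let $\Xi'_{jm}(t)$ be the same signal with $W_{jm}$ added to the side information. The transmitters are independent, so
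\begin{equation}
r\Bigl(\sum_m\Xi'_{jm}(t)\Bigr)=\phi(t)\le b_j(t).
\label{eq:room}
\end{equation}

\emph{Step 2: removing the gains.} For each ordered pair of neighbors $x,y$, define
\[
E_{xy}=\begin{cases}
(\eta_x\eta_y)^{-1}\,\Xi'_{1y}(t_{xy})&\text{on an inclusion edge},\\
(\eta_x\eta_y)^{-1}\,\Xi_{1y}(t_{xy})&\text{on an independence edge}.
\end{cases}
\]
We have $\alpha_{1y}-t_{xy}=\alpha_{2y}-t_x$ and $h_{1y}=\eta_yh_{2y}$, and $W_{2y}$ is absent. Thus $E_{xy}$ is $\eta_x^{-1}\Xi'_{2y}(t_x)$, possibly with extra side information. The factor $\eta_x^{-1}$ is common to all $y$, and the factor $(\eta_x\eta_y)^{-1}$ is common to $E_{xy}$ and $E_{yx}$. Hence (\ref{eq:room}) gives
\begin{align}
r\Bigl(\sum_yE_{xy}\Bigr)&\le\delta_x&&\text{for each vertex }x,\label{eq:vertex}\\
r(E_{xy}+E_{yx})&\le\delta_{xy}&&\text{on inclusion edges}.\label{eq:edge}
\end{align}

\emph{Step 3: inclusion edges.} Fix a vertex $y$. For $0\le s<\alpha_{3y}$, put
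\[
k_s=\hI(X_y;S_y^{s+1}|S_y^s,W_{1y}).
\]
By the chain rule and (\ref{eq:rx3}), $\sum_sk_s\ge d_{3y}$. Applying (\ref{eq:room}) at both receivers gives
\[
k_s\le\min\{b_2(\alpha_{2y}-s),\ b_1(\alpha_{2y}-s+2^y)\}.
\]
This vanishes unless $\alpha_{2y}-s=t_x$ for an inclusion edge $\{x,y\}$. In that case $k_s=r(E_{xy})\le\delta_{xy}$. These upper bounds sum to $d_{3y}$, so $r(E_{xy})=\delta_{xy}$ on every inclusion edge. By (\ref{eq:edge}), $E_{xy}$ and $E_{yx}$ are equivalent, and hence closed.

Define $A_x=E_{xx^*}$, a closed signal of rank $\delta_x$. By (\ref{eq:vertex}), $E_{xy}\le A_x$ for every neighbor $y$. If the system requires $A_x\le A_y$, then $r(E_{xy})=\delta_x=r(A_x)$. Therefore
\[
A_x\le E_{xy}\le E_{yx}\le A_y.
\]

\emph{Step 4: independence edges.} Let $\{x,y\}$ be such an edge, and take $j=1$ and $t=t_{xy}$. Applying (F2) with $c=\rho^{t-1}$ to (\ref{eq:full}) gives
\begin{align*}
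1&\le\hI(\bX;Y(t-1)|\bS(t))=r\Bigl(\sum_m\Xi_{1m}(t)\Bigr)\\
&\le r(E_{xy}+E_{yx})+\sum_{m\ne x,y}r(\Xi_{1m}(t)).
\end{align*}
Terms with $\alpha_{1m}<t$ vanish by (F1). Since $b_1(t)=0$, (\ref{eq:room}) gives
\[
r(\Xi_{1m}(t))\le\hH(W_{1m}|S_m^{\alpha_{1m}-t}).
\]
So terms with $\alpha_{1m}>t$ vanish by (\ref{eq:high}). Among the remaining $m\ne x,y$, only filler $(1,t)$ has a message for receiver 1. It contributes at most $1-\delta_x-\delta_y$. Hence
\[
r(A_x+A_y)\ge r(E_{xy}+E_{yx})\ge\delta_x+\delta_y.
\]
Thus $A_x\cap A_y=0$ in the lattice of Lemma~\ref{lem:lattice}.
\end{IEEEproof}

\begin{remark}
Only the test vertices send two messages, and this is where the X message set matters. The link from a test vertex to receiver 1 carries a desired stream at one level and aligned interference at another. The aligned layer ties the gain of this link to the rest of the system. A generic gain therefore no longer makes the desired streams independent automatically.
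\end{remark}

\section{Exact sections of the GDoF region}
\label{sec:sections}
In general, the conditions in Theorems~\ref{thm:ach} and~\ref{thm:conv} need not coincide. We now construct systems for which they do.

\subsection{Rank systems with automorphisms}
A \emph{diagram} has finitely many element symbols, each with a prescribed rank, and finitely many automorphism symbols. It consists of statements of four types:
\begin{enumerate}
\item[(i)] $A\le A'$, or $A''=A+A'$, or $A''=A\cap A'$;
\item[(ii)] $g''=g'g$;
\item[(iii)] $gA=A'$, where $A$ and $A'$ have the same prescribed rank;
\item[(iv)] $g$ and $g'$ agree on all elements below $A$.
\end{enumerate}

\begin{lemma}
\label{lem:diag}
Given a diagram and an integer $q\ge1$, there is a rank system, with weights that are rational affine functions of the prescribed ranks, having the following properties.

(a) If the system is solvable, then the diagram is satisfied by elements and rank-preserving automorphisms of a ranked lattice.

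(b) Suppose that, as $N\to\infty$, the symbols can be interpreted as subsets and permutations of $qN$ points. Suppose that subset sizes divided by $N$ tend to the prescribed ranks, and that each statement fails at only $o(N)$ points. Then the system is approximately linear.
\end{lemma}
\begin{IEEEproof}
All ranks below are to be divided by $3q$ to obtain the weights.

To express $A''=A+A'$, require $A,A'\le A''$. Also add a variable below $A'$, independent of $A$, with rank $r(A'')-r(A)$. Comparing ranks forces the equality. To express $A''=A\cap A'$, require $A''\le A,A'$ and name the join, with rank $r(A)+r(A')-r(A'')$. This covers type (i).

Introduce $B_1,B_2,B_3$ of rank $q$, with pairwise sums of rank $2q$ and total sum of rank $3q$. Require every element symbol to lie below $B_1$. An \emph{arrow} from $i$ to $j$ is an element $F\le B_i+B_j$ of rank $q$ with $F\cap B_i=F\cap B_j=0$. By the modular law, for $A\le B_i$ the element
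\[
\theta_FA=(A+F)\cap B_j
\]
is the unique $A'\le B_j$ with $A'+F=A+F$. This description is symmetric in $i$ and $j$. So $\theta_F$ is a rank-preserving isomorphism between the lattices below $B_i$ and below $B_j$.

Add an identity symbol $1$ and the statements $g=1g$ and $g=g1$ for all $g$. For each $g$ introduce arrows $F_g^{12},F_g^{23},F_g^{13}$, with maps $\theta_g^{ij}$. Interpret $g$ as the automorphism
\[
\hat g=(\theta_1^{12})^{-1}\theta_g^{12}
\]
of the lattice below $B_1$.

For type (ii), add a variable $J$ of rank $2q$ containing $F_g^{12}$, $F_{g'}^{23}$ and $F_{g''}^{13}$. Then $J+B_3$ contains all three $B_i$, so $J\cap B_3=0$. Both $\theta_{g'}^{23}\theta_g^{12}A$ and $\theta_{g''}^{13}A$ are elements $A'\le B_3$ with $A'+J=A+J$. By the modular law they coincide. The statements involving $1$ now give
\[
\theta_g^{23}\theta_1^{12}=\theta_g^{13}=\theta_1^{23}\theta_1^{12}\hat g.
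\]
With these, $\theta_{g''}^{13}=\theta_{g'}^{23}\theta_g^{12}$ becomes $\hat g''=\hat g'\hat g$.

For type (iii), add $A''\le B_2$ of rank $r(A)$. Add two variables of rank $r(A)+q$, one containing $A,A'',F_g^{12}$ and the other containing $A',A'',F_1^{12}$. Comparing ranks gives $\theta_g^{12}A=A''=\theta_1^{12}A'$.

For type (iv), add $J$ of rank $r(A)$ below each of $F_g^{12}$, $F_{g'}^{12}$ and $A+B_2$. Then $J+B_2=A+B_2$. For $C\le A$, the element $C'=(C+J)\cap B_2$ satisfies $C'+J=C+J$. Adding either arrow to both sides gives $\theta_g^{12}C=C'=\theta_{g'}^{12}C$. This proves (a).

For (b), let the $B_i$ be the three coordinate blocks of $(\mathbb Q^{qN})^3$. Subsets become coordinate subspaces of $B_1$, and permutations become matrices $\pi_g$. Let $F_g^{ij}$ consist of the vectors with $v$ in block $i$, $-\pi_gv$ in block $j$ and zero in the other block. Named joins are the actual sums. The other auxiliary variables are chosen as follows.
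\begin{itemize}
\item In (i), take a complement of $A\cap A'$ in $A'$.
\item In (ii), take the sum of the three arrows. Its dimension is $2qN+\operatorname{rank}(\pi_{g'}\pi_g-\pi_{g''})$.
\item In (iii), take $\pi_gA$ placed in block 2, together with $A+F_g^{12}$ and $A'+F_1^{12}$.
\item In (iv), take the part of $F_g^{12}$ with $v\in A$.
\end{itemize}
Failure of a statement at $o(N)$ points changes each relevant dimension by $o(N)$. This gives (\ref{eq:approx}).
\end{IEEEproof}

\subsection{Comparison of the bounds for linear recurrences}
A \emph{recurrence system} has finitely many unknown sequences $e_s(1),e_s(2),\dots$ and finitely many equations of the form
\begin{equation}
\sum_i a_i\,e_{s_i}(\mu_ik+\nu_i)=0\quad\text{for all integers }k\ge0.
\label{eq:rec}
\end{equation}
The sums are finite, the $a_i$ are integers, and $\mu_i,\nu_i$ are positive integers. A \emph{solution} is required to satisfy
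\[
e_s(n)\ge0,\qquad\sum_nn\,e_s(n)\le1.
\]
Let $n_0$ be the largest $\mu_i+\nu_i$ in the system. The \emph{data} of a solution are the totals $\sigma_s=\sum_ne_s(n)$ and the values $e_s(n)$ for $n\le n_0$.

\begin{theorem}
\label{thm:sec}
For every recurrence system, there are a three-receiver network $\alpha\in{\cal R}_1$, a rational polytope $\Pi$ containing the data of all solutions, and a rational affine map $\xi\mapsto d(\xi)$ with the following property. For all nonzero gains $h$ and all $\xi\in\Pi$, we have $d(\xi)\in\cD(\alpha,h)$ if and only if $\xi$ is the data vector of a solution.
\end{theorem}
\begin{IEEEproof}
We realize $e_s(n)$ as the density of paths with $n$ points in the graph of a partial map. Associate with $e_s$ the sequence
\begin{equation}
x_s(k)=1-k\sigma_s+\sum_{n<k}(k-n)e_s(n),\qquad k\ge0.
\label{eq:x}
\end{equation}
For $k\le n_0+1$, this is an affine function of the data. We have $\sigma_s=1-x_s(1)$ and
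\begin{equation}
e_s(n)=x_s(n-1)-2x_s(n)+x_s(n+1).
\label{eq:e}
\end{equation}
Conversely, let $x_s$ be any nonnegative, nonincreasing, convex sequence with $x_s(0)=1$. Then (\ref{eq:e}) defines a nonnegative sequence with total $1-x_s(1)$ and with $\sum_nne_s(n)=1-\lim_kx_s(k)\le1$.

Substitute (\ref{eq:e}) into (\ref{eq:rec}), move negative terms across and repeat terms according to their coefficients. Each equation then equates two sums of terms $x_s(\mu k+\nu)$, with $\nu\ge0$ and $\mu+\nu\le n_0+1$. Let $q$ be the largest number of terms on one side.

\emph{The diagram.} For each $s$, take an automorphism $\tau_s$ and elements $D^s_0,\dots,D^s_{n_0+1}$, with ranks given by (\ref{eq:x}). Require
\begin{equation}
D^s_1\le D^s_0,\qquad D^s_{k+1}=D^s_1\cap\tau_s^{-1}D^s_k
\label{eq:chain}
\end{equation}
for $0\le k\le n_0$.

For each equation, take an automorphism $\omega$ and elements $R_0,R_1$. Their prescribed ranks are the values of the left side at $k=0$ and $k=1$. For \emph{each} of the two sides, with terms $(s_i,\mu_i,\nu_i)$, take new automorphisms $\psi_i$, and write $C_{i,k}=\psi_iD^{s_i}_{\mu_ik+\nu_i}$. Require
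\begin{gather}
R_0=\bigoplus_iC_{i,0},\qquad R_1=\sum_iC_{i,1},\label{eq:sum}\\
\omega\psi_i\text{ and }\psi_i\tau_{s_i}^{\mu_i}\text{ agree below }D^{s_i}_{\mu_i+\nu_i}.\label{eq:agree}
\end{gather}
Here $\bigoplus$ means that the ranks add. Give names to all products, images and partial sums, the last with additive ranks. The result is a diagram whose ranks are affine in $\xi$.

Apply Lemma~\ref{lem:diag} and the construction of Section~\ref{sec:bounds}. Let $\Pi$ be the set of $\xi$ whose weights are admissible. It is bounded, because the data are affine functions of the weights.

\emph{Only if.} Let $\xi\in\Pi$ and $d(\xi)\in\cD(\alpha,h)$. By Theorem~\ref{thm:conv} and Lemma~\ref{lem:diag}(a), the diagram holds in a ranked lattice. Continue (\ref{eq:chain}) for all $k$, and set $x_s(k)=r(D^s_k)$.

The map $A\mapsto D^s_1\cap\tau_s^{-1}A$ is monotone. It does not increase rank differences, since $A'\le A$ implies
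\[
r(D\cap A)-r(D\cap A')\le r(A)-r(A').
\]
So $x_s$ is nonincreasing and convex. Dropping the index $s$, we have $\tau D_1\le D_0$ and $D_k=\bigcap_{0\le l<k}\tau^{-l}D_1$ for $k\ge1$. It follows that, for $k\ge0$,
\begin{equation}
\tau^\mu D_{\mu+\nu}\cap D_{\mu k+\nu}=\tau^\mu D_{\mu(k+1)+\nu}.
\label{eq:power}
\end{equation}

Fix one side of an equation. By (\ref{eq:agree}) and (\ref{eq:power}), $\omega C_{i,1}\cap C_{i,k}=\omega C_{i,k+1}$. In particular $\omega C_{i,1}\le C_{i,0}$. For any $A_i,A_i'\le C_{i,0}$,
\[
\Bigl(\sum_iA_i\Bigr)\cap\Bigl(\sum_iA_i'\Bigr)=\sum_i(A_i\cap A_i').
\]
Indeed, the right side lies below the left, and their ranks agree because the $C_{i,0}$ are independent.

Define $R_{k+1}=R_1\cap\omega^{-1}R_k$ for $k\ge1$. If $R_k=\sum_iC_{i,k}$, then
\[
\omega R_{k+1}=\sum_i(\omega C_{i,1}\cap C_{i,k})=\omega\sum_iC_{i,k+1}.
\]
By induction, $r(R_k)=\sum_ix_{s_i}(\mu_ik+\nu_i)$ for all $k\ge0$. The element $R_k$ is the same for both sides, so the equation holds. Thus (\ref{eq:e}) defines a solution with data $\xi$.

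\emph{If.} Take a solution and a ground set of $qN$ points. Let $D^s_0$ be a subset of $N$ points. Inside it choose disjoint directed paths, $\lfloor Ne_s(n)\rfloor$ of them with $n$ points, for every $n$. They fit because $\sum_nne_s(n)\le1$. Let $D^s_1$ be $D^s_0$ without the last points of the paths. Let $\tau_s$ be a permutation that advances each non-final point of a path and fixes the points of $D^s_0$ outside the paths.

Define $D^s_k$ by (\ref{eq:chain}). It omits the last $\min(n,k)$ points of each path with $n$ points. By dominated convergence, $|D^s_k|/N\to x_s(k)$ for each $k$.

A term $(s,\mu,\nu)$ gives a partial injection $\tau_s^\mu:D^s_{\mu+\nu}\to D^s_\nu$ of the set $D^s_\nu$. For each side of an equation, form the disjoint union of these partial injections. It has at most $qN$ points and consists of paths and fixed points. Its $k$th iterate is defined at $\sum_i|D^{s_i}_{\mu_ik+\nu_i}|$ points. The second differences of this sequence count the paths of each length.

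Since the equation holds, the two unions have the same limiting size and the same limiting density of paths of each length. Points on paths longer than $\ell$ have density at most $\sum_i\sum_{n>\ell}ne_{s_i}(n)$, which tends to zero as $\ell\to\infty$. So the densities of fixed points agree as well. The two unions are therefore isomorphic after deleting components that contain $o(N)$ points in total.

Choose the permutations $\psi_i$ of the left side to embed its union in the ground set. Let $R_0$ be the image, $R_1$ the domain of the embedded partial injection, and $\omega$ a permutation extending it. Choose the $\psi_i$ of the right side through the isomorphism, extended arbitrarily to permutations. Then (\ref{eq:sum}) and (\ref{eq:agree}) fail at only $o(N)$ points. Lemma~\ref{lem:diag}(b) and Theorem~\ref{thm:ach} give $\xi\in\Pi$ and $d(\xi)\in\cD(\alpha,h)$.
\end{IEEEproof}

\subsection{A network with an undecidable GDoF region}
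A real number is \emph{uncomputable} if no algorithm approximates it to every requested accuracy.

\begin{theorem}
\label{thm:main}
There are a three-receiver X network with integer exponents $\alpha\in{\cal R}_1$, rational tuples $d^0,d^1\ge0$ and an uncomputable number $\zeta\in(0,1)$ such that the following hold for all nonzero gains $h$.

(a) For $0\le z\le1$,
\[
(1-z)d^0+zd^1\in\cD(\alpha,h)\iff z\le\zeta.
\]
In particular, no algorithm decides whether a given rational tuple lies in $\cD(\alpha,h)$.

(b) The region $\cD(\alpha,h)$ is not a polytope.
\end{theorem}
\begin{IEEEproof}
We use the following form of the Minsky--Conway encoding \cite{Min,Con}. There are a modulus $P$, a set $H$ of residues, and a map
\[
G(n)=a_{n\bmod P}\cdot n
\]
of the positive integers to themselves, with rational $a_c>1$, such that the set $\mathcal U$ of integers whose forward orbit avoids $H$ modulo $P$ is undecidable.

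To obtain it, take a counter machine whose set of halting configurations is undecidable. Assign distinct primes to its states and counters, and let $P$ be their product. Encode a configuration as its state prime times the counter primes raised to the counter values. One step multiplies this integer by a rational number that depends only on which of the primes divide it. Use the multiplier $1$ on residues that do not specify a unique non-halting state. Multiply every step by a further large prime, so that $a_c>1$. Let $H$ consist of the multiples of the halting prime.

Put $\lambda=1/(2\lceil\max_ca_c\rceil)$. Consider the following equations for six sequences, for $n\ge1$:
\begin{align}
w(n)&=4w(n+1),\qquad f(n)+f'(n)=w(n),\label{eq:r1}\\
e(n)&=f(n)+\lambda\sum_{l:\,G(l)=n}e(l),\label{eq:r2}\\
e(n)&=0\quad\text{if }n\bmod P\in H,\label{eq:r3}\\
e'(n)&=e'(n+1)+e''(n).\label{eq:r4}
\end{align}
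To put (\ref{eq:r2}) in the form (\ref{eq:rec}), let $\mu$ be a common multiple of the integers $Pa_c$, and write $n=\mu k+\nu$ with $1\le\nu\le\mu$. The candidate preimage $n/a_c=(\mu/a_c)k+\nu/a_c$ is an integer congruent to $c$ exactly when $\nu/a_c$ is. So there is one equation for each $\nu$. Apply Theorem~\ref{thm:sec} to the whole system.

Let $\xi(z,u,v)$ be the following data vector:
\begin{center}
\begin{tabular}{c|c|c}
sequence & value at $n\le n_0$ & total\\\hline
$w$ & $4^{-n}$ & $1/3$\\
$f$ & $0$ & $z$\\
$f'$ & $4^{-n}$ & $1/3-z$\\
$e$ & $0$ & $z/(1-\lambda)$\\
$e'$ & $v$ & $u$\\
$e''$ & $0$ & $v$
\end{tabular}
\end{center}

(a) Define
\[
z^*=\sum_{n\in\mathcal U,\ n>n_0}4^{-n}.
\]
Its base-4 digits are $0$ and $1$, so sufficiently accurate approximations would reveal them. Hence $z^*$ is uncomputable. We claim that $\xi(z,0,0)$ is the data vector of a solution exactly when $0\le z\le z^*$.

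In any such solution, (\ref{eq:r1}) gives $0\le f(n)\le4^{-n}$. By (\ref{eq:r2}), $e(G^t(n))\ge\lambda^tf(n)$ for all $t\ge0$. By (\ref{eq:r3}), $f(n)>0$ is then possible only for $n\in\mathcal U$. Therefore $0\le z\le z^*$.

Conversely, given such a $z$, set $f(n)=(z/z^*)4^{-n}$ for $n\in\mathcal U$ with $n>n_0$, and $f(n)=0$ otherwise. Take $w(n)=4^{-n}$, $f'=w-f$, $e'=e''=0$ and
\[
e(n)=\sum_{t\ge0}\lambda^t\sum_{l:\,G^t(l)=n}f(l).
\]
The equations hold, and the total of $e$ is $z/(1-\lambda)$. Since $G(l)>l$, the sequence $e$ vanishes for $n\le n_0$. Since $\lambda G(l)\le l/2$,
\[
\sum_nne(n)\le2\sum_ll\,4^{-l}=8/9.
\]
The first moments of $w,f,f'$ are at most $4/9$. This proves the claim.

The set of $z\ge0$ with $\xi(z,0,0)\in\Pi$ is an interval $[0,z_1]$ with $z_1$ rational. It contains the irrational number $z^*$, so $z^*<z_1$. Take $d^0=d(\xi(0,0,0))$, $d^1=d(\xi(z_1,0,0))$ and $\zeta=z^*/z_1$. An algorithm for membership would compute $\zeta$ by bisection.

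(b) Let $\Sigma$ be the set of $(u,v)$ such that $\xi(0,u,v)$ is the data vector of a solution. If $\cD(\alpha,h)$ were a polytope, then $\Sigma$ would be a polygon, by Theorem~\ref{thm:sec}.

On $\Sigma$ we have $v\ge0$. By (\ref{eq:r4}), $e'$ is nonincreasing, so $v=0$ forces $u=0$. Some constant $C$ would therefore satisfy $u\le Cv$ at every vertex of $\Sigma$, and hence on all of $\Sigma$.

For $k>n_0$, let $e'(n)=k^{-2}$ for $n\le k$ and $e''(k)=k^{-2}$, with all their other values zero. Together with the solution for $z=0$ in (a), this shows that $(1/k,1/k^2)\in\Sigma$. Taking $k>C$ gives a contradiction.
\end{IEEEproof}

\begin{remark}
The last step, in which an implication holds but no linear inequality accounts for it, is modeled on the argument for the entropy cone in \cite{KR}.
\end{remark}

\begin{remark}
Part (a) also rules out descriptions with auxiliary real variables, such as rate splits and power exponents. Suppose $\cD(\alpha,h)$ were the projection of a set defined by finitely many polynomial inequalities with rational coefficients. The Tarski--Seidenberg theorem would then make $\zeta$ algebraic, and hence computable.
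\end{remark}

\begin{remark}
Theorem~\ref{thm:ach} gives codes for all large $\rho$, while Theorem~\ref{thm:conv} needs only a sequence of values. All the results therefore also hold if the GDoF region is defined along subsequences.
\end{remark}

\section{Conclusions}
We showed that three-receiver Gaussian X networks in the mixed interference regime can impose arbitrary inclusion and independence constraints on their signal layers, whatever the nonzero gains. A layered scheme and a genie-aided converse then determine certain sections of the GDoF region exactly. For one fixed network, the region is not a polytope and its rational points form an undecidable set. The finite lists of bounds known for the two-user X channel thus have no counterpart for the GDoF regions of general X networks.

The number of transmitters in the construction is very large, and we have not tried to reduce it. The undecidability concerns exact membership in the GDoF region. We have not shown that the region cannot be approximated to a prescribed positive accuracy, or that the sum GDoF alone is undecidable.

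\end{document}
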